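# Mismatched Tails: Classification, Latent Noise and Student Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The latent variable reading of a linear classifier ties its loss function to a distribution of errors. We determine what it costs to assume the wrong tail. Labels come from a linear score plus independent symmetric noise with tail exponent $1/\gamma$, features are bounded but otherwise arbitrary, and the Bayes error $\varepsilon$ goes to 0. For the Student likelihood with $1/\xi$ degrees of freedom (logistic regression if $\xi=0$), the worst-case error of a local minimiser of the population risk has exponent $(1+\min(\xi,\gamma))/(1+\max(\xi,\gamma))$ in $\varepsilon$ when $\gamma<1+\xi$. It stays at least $1/2$ when $\gamma>1+\xi$. Our main result is that this family is a complete class. Take any smooth, unbounded margin loss that decreases to zero and is convex on positive margins. Then a single member of the family has an exponent at least as good, simultaneously for all $\gamma$ but at most one. In particular, for noise between Gaussian and Cauchy, the Student likelihood with $1+\sqrt2$ degrees of freedom is minimax among these losses. Its exponent is $1/\sqrt2$, while those that are convex or margin maximising cannot exceed $1/2$.

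## Introduction

Two classical results suggest that the choice of a classification loss is of little consequence. All calibrated losses recover the Bayes rule when the model is unrestricted (Bartlett et al., 2006), and all rapidly decaying losses lead to the maximal margin hyperplane when the data is separable (Rosset et al., 2003).

(Buet-Golfouse, 2021) traced the failure of margin maximisation to fat tails in the latent errors that a loss implicitly assumes; see also (Nacson et al., 2019; Ji et al., 2020). That paper ends with a warning: the usual losses presuppose thin tails, which may be harmful on real data. A separable sample cannot settle this point, since its labels show no noise. We therefore put the latent errors into the data and ask how much is lost when the loss has the wrong tail, and which loss should be used when the tail is unknown.

Convex losses are known to fail under random, adversarial and Massart label noise (Long and Servedio, 2010; Ben-David et al., 2012; Diakonikolas et al., 2019). Under adversarial noise and well-behaved features, the worst-case error of logistic regression is the square root of the optimum, up to logarithms (Frei et al., 2021a; Ji et al., 2022). For such features, stationary points of some non-convex losses do better (Diakonikolas et al., 2020). Fat-tailed links have long been proposed on grounds of robustness (Liu, 2004; Koenker and Yoon, 2009; Ding and Vishwanathan, 2010), and a test for fat latent tails is given in (Ji et al., 2026).

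A wrong link can be harmless for special feature distributions (Ruud, 1983). For arbitrary features we know of no sharp rate in the latent model, even for logistic regression. Moreover, the lower bounds just cited rely on convexity, so they cannot tell whether a fat-tailed likelihood is the right remedy.

**Contributions** We answer three questions. The answers concern local minimisers of the population risk, the worst case over feature distributions, and the losses of Definition 2.

- *When does a small Bayes error guarantee a small error for the fitted classifier?* We give a necessary and sufficient condition, valid for convex losses and symmetric likelihoods (Theorems 2 and 3). When it fails, the worst case is no better than tossing a coin. Logistic regression tolerates Cauchy tails and nothing fatter.
- *What is the price of a wrong tail?* For logistic and Student likelihoods we compute the exact exponent (Theorem 1(ii)). Assuming tails that are too fat has a polynomial cost too.
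- *Can another loss do better?* Every loss, convex or not, is dominated in exponent by one of these likelihoods, apart from at most one value of the noise index (Theorem 1(i)). This identifies a minimax loss for any bounded interval of tails (Corollary 1).

**Setup and definitions** A *design* consists of a bounded random vector $\mathbf x\in\mathbb R^d$, in any dimension, and a vector $\beta_*$. The label is
$$y=\operatorname{sign}(\beta_*^T\mathbf x+e),$$
where $e$ is independent of $\mathbf x$ with c.d.f. $G$, and $\operatorname{sign}(0)=1$. We write $\operatorname{err}(\beta)=\mathbb P(\operatorname{sign}(\beta^T\mathbf x)\neq y)$.

**Definition 1.** A *noise law* is a continuous, strictly increasing, symmetric c.d.f. $G$. Let $\overline G=1-G$ and $Q=\overline G^{-1}$. The law has *index* $\gamma\in[0,\infty)$ if $Q(u)=u^{-\gamma+o(1)}$ as $u\to0$.

Gaussian and logistic laws have index 0. A regularly varying law with tail exponent $\nu$, such as the Student law with $\nu>0$ degrees of freedom, has index $1/\nu$. Our indices are thus reciprocals of tail exponents, and a larger index means a fatter tail.

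**Definition 2.** A *loss* is a $C^2$ function $\ell$ on $\mathbb R$ with $\ell'<0$, $\ell(+\infty)=0$ and $\ell(-\infty)=+\infty$, which is convex on $[0,\infty)$.

We assume neither convexity on negative margins nor regular variation. The exponential, logistic and Probit losses qualify. For $\xi>0$, let $\ell_\xi=-\log F_\xi$, where $F_\xi$ is the Student c.d.f. with $1/\xi$ degrees of freedom. This is a loss, since $F_\xi'/F_\xi$ decreases on $[0,\infty)$. We let $\ell_0$ be the *logistic* loss.

**Definition 3.** A *fit* is a local minimiser $\beta$ of $L(\beta)=\mathbb E\,\ell(y\beta^T\mathbf x)$ with $L(\beta)\le L(0)$. For $\varepsilon\in(0,1/2)$, let $\mathcal E(\varepsilon)$ be the supremum of $\operatorname{err}(\beta)$ over all fits of all designs with Bayes error at most $\varepsilon$. The *exponent* of $\ell$ under $G$ is
$$\kappa(\ell,G)=\liminf_{\varepsilon\to0}\frac{\log\mathcal E(\varepsilon)}{\log\varepsilon}.$$

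Thus $\kappa$ is the supremum of the $k$ such that $\mathcal E(\varepsilon)=O(\varepsilon^k)$. Fits exist, because $L$ is coercive on the span of the features. Also $\mathcal E(\varepsilon)\ge\varepsilon$, so $\kappa\in[0,1]$.

Throughout, we put
$$\mathbf z=\operatorname{sign}(\beta_*^T\mathbf x)\,\mathbf x,\qquad s=\beta_*^T\mathbf z\ge0,\qquad t=\beta^T\mathbf z,\qquad u=\overline G(s).$$
Here $u$ is the probability that the label is flipped. The Bayes error is $\mathbb Eu$, and $\operatorname{err}(\beta)\le\mathbb Eu+\mathbb P(t\le0)$. The risk is $L(\beta)=\mathbb E\,\phi_u(t)$, where $\phi_u(t)=(1-u)\ell(t)+u\ell(-t)$.

Define $g=-\ell'$, $\omega(t)=g(t)+g(-t)$ and $\overline F=g/\omega$. Then $\omega$ is even, $\overline F(-t)=1-\overline F(t)$, and
$$\phi_u'(t)=\omega(t)\big(u-\overline F(t)\big)=g(t)\Big(\frac{u}{\overline F(t)}-1\Big).\tag{1}$$
The function $1-\overline F$ is the link implied by the loss (Reid and Williamson, 2010). For a symmetric likelihood it is the assumed c.d.f.

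## 1. The main result

Since $\int_0^\infty g<\infty=\int_0^\infty\omega$, the infimum of $\overline F$ on $[0,\infty)$ is 0. For $v\in(0,1/2)$ we can therefore set
$$T(v)=\min\{t>0:\overline F(t)=v\},\qquad J(v)=g(T(v)).$$
The function $T$ is decreasing and $J$ is non-decreasing.

**Definition 4.** The *index* $\xi\in[0,\infty]$ of a loss is given by
$$1+\xi=\max\Big\{1,\ \liminf_{v\to0}\frac{\log J(v)}{\log v}\Big\}.$$

We also define
$$K(\xi,\gamma)=\frac{1+\min(\xi,\gamma)}{1+\max(\xi,\gamma)}\quad\text{if }\gamma\le1+\xi<\infty,\qquad K(\xi,\gamma)=0\quad\text{otherwise}.$$

**Theorem 1.** *(i) Let $\ell$ be a loss with index $\xi$. For every $\gamma$, with at most one exception, which then lies in $(\xi,1+\xi]$, every noise law $G$ of index $\gamma$ satisfies*
$$\kappa(\ell,G)\le K(\xi,\gamma).$$
*If $\gamma>1+\xi$, then $\mathcal E(\varepsilon)\ge1/2$ for every $\varepsilon$.*

*(ii) For $0\le\xi<\infty$, we have $\kappa(\ell_\xi,G)=K(\xi,\gamma)$ for every noise law of index $\gamma\ne1+\xi$, and for every Student noise law.*

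### 1.1. Interpretation

A point whose label is flipped with probability $v$ is at rest at the score $T(v)$. The quantity $J(v)$ measures the force with which it resists a displacement. For a likelihood, $J$ is comparable to the density-quantile function of (Parzen, 1979).

If $J$ decays slowly, rare flips at very large true scores pin the coefficient of the informative feature near zero. If $J$ decays quickly, points that a spurious feature already classifies with confidence exert almost no force, even when some of them are wrong. The same function governs both failures, which is why a single number summarises an arbitrary loss.

### 1.2. Usual loss functions

For $\ell_0$ we have $\omega\equiv1$. For $\xi>0$ and $t\ge0$, the loss $\ell_\xi$ has $\omega(t)\asymp(1+t)^{-1}$ and $\ell_\xi(t)\asymp\overline F(t)\asymp(1+t)^{-1/\xi}$. In both cases $J(v)\asymp v^{1+\xi}$, so $\ell_\xi$ has index $\xi$. There is also a constant $A$ with
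$$\frac1{A(1+t)}\le\omega(t)\le A\,\overline F(t)^\xi\qquad(t\ge0).\tag{2}$$

Every convex loss has index 0, since $\omega\ge g(0)$ gives $J(v)\ge g(0)v$. The next result describes losses of positive index.

**Proposition 1.** *Let $\ell$ have index $\xi$, let $0<\zeta<\xi$, and put $h=g^{1/(1+\zeta)}$. For all large $t$,*
$$h(t)\le\overline F(t)\quad\text{and}\quad\omega(t)\le h(t)^\zeta.$$
*Moreover, $t^mh(t)$ is unbounded on $[0,\infty)$ for every $m>1/\zeta$.*

*Proof.* Choose $v_0<1/2$ such that $J(v)\le v^{1+\zeta}$ for $v\le v_0$. If $v=\overline F(t)\le v_0$, then $T(v)\le t$, so $g(t)\le J(v)\le\overline F(t)^{1+\zeta}$. If $\overline F(t)>v_0$, the same inequality holds as soon as $g(t)\le v_0^{1+\zeta}$. This proves the first bound, and $\omega=g/\overline F$ gives the second. Since $\omega$ is not integrable at infinity, neither is $h^\zeta$, which proves the last claim. □

The margin maximisation criterion of (Rosset et al., 2003) requires $\ell(at)/\ell(t)\to\infty$ as $t\to\infty$, for all $a\in(0,1)$. It forces $\ell$, and hence $g(t)\le2\ell(t/2)/t$, to decay faster than every power. We call such losses margin maximising. By Proposition 1 they have index 0, whether convex or not.

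## 2. The sufficient condition

We test the gradient of the risk against $\beta-c\beta_*$. This is a perceptron-type argument. Its closest precedent is the inverse-margin certificate of (Chandrasekaran et al., 2024), which builds on (Chen et al., 2020) and uses a known noise profile. A Student likelihood produces inverse-margin weights automatically, by Eq. (2). Our link is misspecified, and the free scale $c$ serves to balance the two resulting errors.

**Proposition 2.** *Suppose that $\overline F\le1/2$ on $[0,\infty)$. For $u\in(0,1/2]$, $r\ge0$ and $t\in\mathbb R$,*
$$\phi_u'(t)(t-r)\ \ge\ \tfrac14(1+|t|)\,\omega(t)\,\mathbf 1_{\{t\le0,\ r\ge1,\ u\le1/4\}}-\ell(r)-r\max_{0\le\tau\le r}\phi_u'(\tau)_+ .$$

*Proof.* If $t\le0$, then $\overline F(t)\ge1/2$. The left side equals $\omega(t)(\overline F(t)-u)(|t|+r)$, which is at least the first term on the right. If $0<t\le r$, it is at least $-r\phi_u'(t)_+$. If $t>r$, it is at least $-g(t)(t-r)\ge-\int_r^tg\ge-\ell(r)$. □

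The assumption on $\overline F$ holds for all convex losses and all symmetric likelihoods.

### 2.1. A criterion for vanishing error

Consider the following condition on the pair $(\ell,G)$: for some $c>0$,
$$H:=\sup\big\{s\,\phi'_{\overline G(s)}(t)_+\ :\ s>0,\ 0\le t\le cs\big\}<\infty.\tag{3}$$

**Theorem 2.** *If $\overline F\le1/2$ on $[0,\infty)$ and Eq. (3) holds, then $\mathcal E(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* Let $\beta$ be a fit, $R>0$, $0<c'\le c$ and $r=c's$. Stationarity gives $\mathbb E[\phi_u'(t)(t-r)]=0$, and $L(\beta)\le\ell(0)$ gives $\mathbb P(t<-R)\le2\ell(0)/\ell(-R)$. By Markov's inequality,
$$\mathbb P(u>1/4)\le4\varepsilon,\qquad\mathbb P(r<1)\le\mathbb E\ell(r)/\ell(1).\tag{4}$$
Taking expectations in Proposition 2, we obtain
$$\operatorname{err}(\beta)\le5\varepsilon+\frac{2\ell(0)}{\ell(-R)}+\frac{\mathbb E\ell(c's)}{\ell(1)}+\frac{4\,(\mathbb E\ell(c's)+c'H)}{\min_{[0,R]}\omega}.$$
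For every $\sigma>0$ we have $\mathbb E\ell(c's)\le\ell(0)\varepsilon/\overline G(\sigma)+\ell(c'\sigma)$. Hence $\mathbb E\ell(c's)\to0$ as $\varepsilon\to0$, uniformly over designs. Now let $\varepsilon\to0$, then $c'\to0$, then $R\to\infty$. □

### 2.2. Rates for logistic and Student likelihoods

**Proposition 3.** *Let $\ell=\ell_\xi$. Suppose that $c_1u^{-\gamma_-}\le Q(u)\le c_2u^{-\gamma_+}$ for $u\le1/4$, where $c_1,c_2>0$ and $0\le\gamma_-\le\gamma_+\le1+\xi$. Fix $\lambda\in(0,1]$ and $M>0$ with $M\ge\max(\xi,\gamma_-)$, and put*
$$k=\frac{1+\min(\xi,\gamma_+)-\gamma_++\gamma_-}{1+M},\qquad c=\varepsilon^{\gamma_--Mk}.$$
*Let $s\ge0$, $t$ and $r$ be bounded random variables with $\lambda cs\le r\le cs$, such that $u=\overline G(s)$ has mean at most $\varepsilon$. Then*
$$\mathbb P(t\le0)\le C\varepsilon^k+4A\,\mathbb E[\phi_u'(t)(t-r)],\tag{5}$$
*where $C$ depends neither on $\varepsilon$ nor on the random variables.*

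*Proof.* If $\tau\ge0$ and $\phi_u'(\tau)>0$, then $\overline F(\tau)<u$. Eqs. (1) and (2) then give $\phi_u'(\tau)\le Au^{1+\xi}$. By Proposition 2 and Eqs. (2) and (4), it suffices to bound $\varepsilon$, $\mathbb E\ell(r)$ and $\mathbb E[ru^{1+\xi}]$ by $C\varepsilon^k$. The first bound holds because $k\le1$.

Jensen's inequality and $u\le1$ give $\mathbb Eu^a\le\varepsilon^{\min(a,1)}$ for $a\ge0$. Since $M\ge\xi$, we also have $\ell(r)\le Cr^{-1/M}$ for $r>0$. Using $s=Q(u)$,
$$\mathbb E\ell(r)\le4\ell(0)\varepsilon+Cc^{-1/M}\,\mathbb Eu^{\gamma_-/M}\le C\varepsilon^k,$$
$$\mathbb E[ru^{1+\xi}]\le Cc\,\mathbb Eu^{1+\xi-\gamma_+}\le Cc\,\varepsilon^{1+\min(\xi,\gamma_+)-\gamma_+}=C\varepsilon^k.\qquad\square$$

At any stationary point of $L$, the expectation in Eq. (5) vanishes for $r=cs$. If $G$ has index $\gamma<1+\xi$, let $\gamma_\pm\to\gamma$ (with $\gamma_-=0$ when $\gamma=0$) and $M\to\max(\xi,\gamma)$. This yields
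$$\kappa(\ell_\xi,G)\ge K(\xi,\gamma).\tag{6}$$
For Student noise with $\gamma\le1+\xi$, we can take $\gamma_\pm=\gamma$ and $M=\max(\xi,\gamma)$. Every stationary point then has error $O(\varepsilon^{K(\xi,\gamma)})$, and Eq. (6) holds on the boundary too. The constants do not depend on the dimension, the margin or the norm of $\beta_*$.

## 3. The necessary condition

All our lower bounds use designs in the plane with $\beta_*=(0,1)$ and at most four atoms. The idea of playing a few atoms against each other comes from (Long and Servedio, 2010). Here the flip rate of each atom is dictated by its position, and the risk need not be convex. Replacing $\mathbf x$ by $\pm\mathbf x$ with a fair sign balances the classes without affecting the bounds.

Write $\beta=(a,b)$. The *mirror design* has atoms $(1,s)$, $(-1,s)$ and $(0,s_0)$, with $s,s_0>0$ and positive masses $\mu$, $D$ and $\mu_0$. With $u=\overline G(s)$ and $u_0=\overline G(s_0)$, its risk is
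$$L(a,b)=P(a,b)+\mu_0\phi_{u_0}(s_0b),\qquad P(a,b)=\mu\phi_u(a+sb)+D\phi_u(-a+sb).$$

**Proposition 4.** *Let $\rho,b_0>0$ with $sb_0\le\rho/2$, and let $S=\{a\ge\rho,\ |b|\le b_0,\ L\le L(0)\}$. Suppose that*

*(a) $\partial_aP<0$ on $[0,2\rho]\times\{0\}$ and on $\{\rho\}\times[-b_0,b_0]$;*

*(b) $|\partial_bP|<\mu_0s_0\,\phi_{u_0}'(s_0b_0)$ on $S$.*

*Then $S$ contains a fit, and every point of $S$ has error at least $D(1-u)$.*

*Proof.* The set $S$ is compact. By (a), $L(2\rho,0)<L(0)$, so the minimum of $L$ on $S$ is below $L(0)$. Eq. (1) gives
$$\phi_{u_0}'(\tau)+\phi_{u_0}'(-\tau)=\omega(\tau)(2u_0-1)\le0.$$
Within $S$, condition (b) therefore gives $\partial_bL>0$ on $b=b_0$ and $\partial_bL<0$ on $b=-b_0$. Condition (a) gives $\partial_aL<0$ on $a=\rho$. The minimum is thus attained in the interior of $S$, at a fit. Finally, $-a+sb<0$ on $S$, so the atom of mass $D$ is misclassified. □

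**Theorem 3.** *For any loss and any noise law, if Eq. (3) fails for every $c>0$, then $\mathcal E(\varepsilon)\ge1/2$ for every $\varepsilon$.*

*Proof.* Fix $u\in(0,1/4)$ and take $s=Q(u)$, $\mu=1/2$, $D=1/2-u$ and $\mu_0=u$. The Bayes error is at most $2u$, and $P$ does not depend on $s_0$.

Since $\partial_aP(0,0)=u\phi_u'(0)<0$, there is $\rho>0$ such that $\partial_aP<0$ whenever $0\le a\le2\rho$ and $s|b|\le\rho/2$. The set $\{P\le\ell(0)\}$ is compact and contains $\{L\le L(0)\}$. Let $N$ be the maximum of $|\partial_bP|$ on it.

As Eq. (3) fails for $c=\rho/(2s)$, we can choose $s_0$ and $b_0\in[0,c]$ with $\mu_0s_0\phi_{u_0}'(s_0b_0)>N$. Necessarily $b_0>0$, since $\phi_{u_0}'(0)<0$. Proposition 4 gives $\mathcal E(2u)\ge(1/2-u)(1-u)$. Since $\mathcal E$ is non-decreasing, letting $u\to0$ completes the proof. □

**Proposition 5.** *If $J(v)Q(2v)$ is unbounded as $v\to0$, then Eq. (3) fails for every $c$. This is the case when $\ell$ has index $\xi$ and $G$ has index $\gamma>1+\xi$.*

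*Proof.* Take $s=Q(2v)$ and $t=T(v)$. By Eq. (1), $s\phi_{2v}'(t)=J(v)Q(2v)$. Also $tg(t)\le\ell(0)$, so $t/s\le\ell(0)/(J(v)Q(2v))$. Along a suitable sequence, the first quantity diverges and $t/s\to0$.

For the second claim, Definition 4 provides, whenever $\xi<\infty$, a sequence $v_n\to0$ with
$$J(v_n)\ge v_n^{1+\xi+o(1)}.\tag{7}$$
Along it, $J(v_n)Q(2v_n)\ge v_n^{1+\xi-\gamma+o(1)}\to\infty$. □

## 4. Characterisation of the best exponents

We now bound the exponent of an arbitrary loss from above. In this section $\ell$ has index $\xi$ and $G$ has index $\gamma$.

### 4.1. The loss is fatter than the noise

**Proposition 6.** *If $\gamma<\xi\le\infty$, then $\kappa(\ell,G)\le(1+\gamma)/(1+\xi)$.*

*Proof.* Fix $\zeta\in(\gamma,\xi)$ and $1<q<(1+\zeta)/(1+\gamma)$. Then $q\gamma<\zeta$, so we can choose $m$ with $q\gamma<1/m<\zeta$. Let $h$ be as in Proposition 1.

The loss may oscillate, so we work at scales where it is under control. There are arbitrarily large $R$ with
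$$R^mh(R)=\max_{0\le t\le R}t^mh(t)\ge1.$$
All limits below are taken along these $R$. Put $v=h(R)$, so that $v\to0$ and $R\ge v^{-1/m}$. For $t\ge R/4$ we have $h(t)\le h(R/4)\le4^mv$. With $B=4^{m(1+\zeta)}$, Proposition 1 gives, for large $R$,
$$g\le Bv^{1+\zeta},\quad\omega\le Bv^\zeta\qquad\text{on }[R/4,\infty),\tag{8}$$
$$g\ge v^{1+\zeta},\quad\overline F\ge v\qquad\text{on }[0,R].\tag{9}$$
The last inequality also uses that $\overline F$ has a positive minimum on every bounded interval.

Take the mirror design with
$$u=\mu_0=v^q,\quad u_0=\tfrac14,\quad D=\frac v{8B},\quad\mu=1-D-\mu_0,\quad\rho=\frac R2,\quad b_0=\frac{T(1/8)}{s_0}.$$
Then $s_0$ and $b_0$ are constants, and $s=v^{-q\gamma+o(1)}=o(R)$. For large $R$ we thus have $sb_0\le R/4$, $u\le v/2$ and $\mu\ge1/2$.

If $a\ge\rho$ and $|b|\le b_0$, then $a+sb\ge R/4$ and $-a+sb\le-R/4$. Eqs. (1) and (8) give
$$|\phi_u'(a+sb)|\le2Bv^{1+\zeta},\qquad D\,|\phi_u'(-a+sb)|\le v^{1+\zeta}/8.\tag{10}$$
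Hence $|\partial_bP|=O(sv^{1+\zeta})=o(v^q)$, by the choice of $q$. The right side of condition (b) is a positive constant times $v^q$, so (b) holds.

On $a=\rho$ we have $0\le a+sb\le R$, and Eqs. (1) and (9) give $\mu\phi_u'(a+sb)\le-v^{1+\zeta}/4$. Together with Eq. (10), this gives $\partial_aP<0$ there. For $0\le a\le R$,
$$\partial_aP(a,0)\le\omega(a)\big[\mu(u-v)+D\big]<0.$$
So (a) holds as well.

The Bayes error is at most $2v^q$, and Proposition 4 gives $\mathcal E(2v^q)\ge v/(16B)$. Therefore $\kappa\le1/q$. Let $q$ increase to $(1+\zeta)/(1+\gamma)$, and then let $\zeta\to\xi$. □

### 4.2. The noise is fatter than the loss

Suppose that the scores which the loss would assign to two flip rates are not proportional to the true scores. Two atoms with these rates then pull the fit away from $\beta_*$. We use this pull to hold a third atom on the wrong side of the boundary.

**Proposition 7.** *Let $u_1,u_2\in[2v,\varepsilon]$ with $v>0$ and $\varepsilon\le1/8$, and let $u_3,D\in(0,1/4]$. Suppose that*
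$$\frac{T(2u_1)}{Q(u_1)}\ge2\,\frac{T(u_2/2)}{Q(u_2)},\tag{11}$$
$$32\,g(0)\,D\,Q(u_3)\le J(v)\,Q(\varepsilon).\tag{12}$$
*Then some design with Bayes error at most $\varepsilon+Du_3$ has a fit with error at least $D/2$.*

*Proof.* Put $u_4=\varepsilon$, $s_i=Q(u_i)$ and $J=J(v)$. We choose atoms $\mathbf z_i=(t_i,s_i)$ and masses $\mu_i$, with $\mu_3=D$, so that $(1,0)$ is a fit.

*The atoms.* By Eq. (1), $\phi_{u_1}'\le-J/2$ on $[0,T(2u_1)]$ and $\phi_{u_1}'(T(u_1))=0$. Likewise, $\phi_{u_2}'(0)<0$ and $\phi_{u_2}'(T(u_2/2))\ge J$. Both derivatives are $C^1$. By Sard's theorem, there is $p\in(J/4,J/2)$ such that $-p$ is a regular value of $\phi_{u_1}'$ and $p$ is a regular value of $\phi_{u_2}'$.

Let $t_1$ and $t_2$ be the smallest positive solutions of $\phi_{u_1}'=-p$ and $\phi_{u_2}'=p$. Then $\phi_{u_i}''(t_i)>0$ for $i=1,2$. Moreover $t_1\ge T(2u_1)$ and $t_2\le T(u_2/2)$, so Eq. (11) gives
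$$s_2/t_2\ge2s_1/t_1.\tag{13}$$
Put $t_4=T(\varepsilon)$, the first positive zero of $\phi_\varepsilon'$. For now, put $t_3=0$.

*The masses.* The point $(1,0)$ is stationary if
$$\mu_2p\,\mathbf z_2-\mu_1p\,\mathbf z_1=-D\phi_{u_3}'(t_3)\,\mathbf z_3.\tag{14}$$
Since $-\phi_{u_3}'(0)=(1-2u_3)g(0)$, the solution is
$$\mu_i=\frac{(1-2u_3)\,g(0)\,Ds_3}{p\,t_i\,(s_2/t_2-s_1/t_1)}>0\qquad(i=1,2).$$
Eq. (13) gives $t_i(s_2/t_2-s_1/t_1)\ge s_i/2\ge Q(\varepsilon)/2$. By Eq. (12), $\mu_i<1/4$. The fourth atom receives the remaining mass, which is positive.

*Local minimality.* The Hessian at $(1,0)$ is $\sum_i\mu_i\phi_{u_i}''(t_i)\mathbf z_i\mathbf z_i^T$. The first two coefficients are positive, and $\mathbf z_1,\mathbf z_2$ are linearly independent. Also $\phi_{u_3}''(0)=\ell''(0)\ge0$, and $\phi_\varepsilon''(t_4)\ge0$ because $\phi'_\varepsilon$ reaches 0 from below. The Hessian is therefore positive definite. Since $t_1,t_2,t_4$ are first crossings,
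$$\partial_aL(a,0)<-\mu_1pt_1+\mu_2pt_2=0\qquad(0\le a<1).\tag{15}$$

*Perturbation.* Now take $t_3=-\eta$ with $\eta>0$, solve Eq. (14) again and adjust $\mu_4$. As $\eta\to0$, the masses converge to the previous ones and the risk converges in $C^2$ on compact sets. For small $\eta$, the masses are therefore positive, and the Hessian is positive definite on a fixed ball around the stationary point $(1,0)$.

The inequality $\partial_aL(a,0)<0$ on $[0,1)$ persists: inside the ball by convexity, and outside it by uniform convergence and Eq. (15). So $(1,0)$ is a fit. It misclassifies the third atom, which gives an error of at least $D(1-u_3)$. The other atoms have flip rates at most $\varepsilon$. □

It remains to satisfy Eq. (11). The point is that a loss can imitate the quantiles of at most one noise index.

**Proposition 8.** *There is at most one $\gamma>\xi$ for which some noise law $G$ of index $\gamma$ has $\kappa(\ell,G)>(1+\xi)/(1+\gamma)$. For $\ell=\ell_\xi$ there is none.*

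*Proof.* Fix a sequence $v_n$ satisfying Eq. (7), and suppose that $G$ is such a law. For every small $\delta>0$, there is $k$ with
$$\frac{1+\xi}{(1-\delta)(1+\gamma)}<k<\kappa(\ell,G)\le1.$$
Put $v=v_n$, $w=v^{1-\delta}$, $\varepsilon=2w$, $D=\varepsilon^k$ and $u_3=\varepsilon^{1-k}$. Then
$$DQ(u_3)=\varepsilon^{k(1+\gamma)-\gamma+o(1)},\qquad J(v)Q(\varepsilon)\ge\varepsilon^{\frac{1+\xi}{1-\delta}-\gamma+o(1)},$$
so Eq. (12) holds for large $n$.

Consider the two choices $(u_1,u_2)=(w/2,8v)$ and $(u_1,u_2)=(2v,2w)$. Both lie in $[2v,\varepsilon]^2$ for large $n$. If either satisfied Eq. (11) for infinitely many $n$, Proposition 7 would give $\mathcal E(2\varepsilon)\ge\varepsilon^k/2$ along a subsequence, contradicting $k<\kappa$. Both therefore fail for all large $n$, which means that
$$\frac{Q(8v)}{2Q(w/2)}<\frac{T(4v)}{T(w)}<\frac{2Q(2v)}{Q(2w)}.$$
The outer terms are both $v^{-\delta\gamma+o(1)}$. Hence, for every small $\delta$,
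$$\lim_{n\to\infty}\frac{\log\big(T(4v_n)/T(v_n^{1-\delta})\big)}{\log(1/v_n)}=\delta\gamma.$$
The left side does not involve $G$, so it determines $\gamma$. For $\ell_\xi$ we have $T(v)=v^{-\xi+o(1)}$, and the left side equals $\delta\xi<\delta\gamma$. □

*Proof of Theorem 1.* For (i), use Proposition 6 if $\gamma<\xi$, the bound $\kappa\le1$ if $\gamma=\xi$, and Proposition 8 if $\xi<\gamma\le1+\xi$. If $\gamma>1+\xi$, use Proposition 5 and Theorem 3. For (ii), Proposition 8 shows that $\ell_\xi$ has no exceptional index, and Eq. (6) supplies the reverse inequality. □

### 4.3. Gradient flow has the same errors

The errors found above are not confined to local minima that an optimiser would never approach.

**Proposition 9.** *In the designs of Propositions 4 and 7, multiply the second feature by $\sqrt\theta$ and divide $\beta_*$ by $\sqrt\theta$. For small $\theta>0$, gradient flow on $L$ from the origin misclassifies the atom of mass $D$ at every positive time.*

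*Proof.* The labels are unchanged, and in the old coordinates the flow is $\dot a=-\partial_aL$, $\dot b=-\theta\,\partial_bL$. In each design there is a set $S$, forward invariant for every $\theta$, on which the atom is misclassified. For Proposition 4 it is the set defined there, by the signs of the derivatives on its sides. For Proposition 7 it is the component of $(1,0)$ in a sublevel set slightly above $L(1,0)$.

In both cases, $S$ has an interior point $(a_0,0)$ such that $\partial_aL(a,0)<0$ on $[0,a_0]$. On a thin rectangle around this segment, $\dot a$ is bounded below and $|db/da|\le C\theta$. For small $\theta$, the trajectory thus satisfies $|b|\le C\theta a$ until it enters $S$. The atom has a negative first coordinate, so it is misclassified during this phase as well. □

The lower bounds on the error therefore hold for gradient flow from the origin, with any stopping time.

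## 5. Choosing a loss under fat tails

### 5.1. The minimax loss

**Corollary 1.** *Let $0\le\gamma_1<\gamma_2<\infty$. Let $G_\gamma$ be the Student law of index $\gamma$, with $G_0$ Gaussian, and put $1+\xi_*=\max\{\sqrt{(1+\gamma_1)(1+\gamma_2)},\ \gamma_2\}$. Then*
$$\sup_\ell\ \inf_{\gamma_1\le\gamma\le\gamma_2}\kappa(\ell,G_\gamma)=\frac{1+\gamma_1}{1+\xi_*},$$
*where the supremum is over the losses of Definition 2. It is attained by $\ell_{\xi_*}$, and only by losses of index $\xi_*$.*

*Proof.* The function $K(\xi,\cdot)$ is unimodal. It is continuous on $[0,1+\xi]$ and zero beyond. Removing one point from $[\gamma_1,\gamma_2]$ therefore leaves its infimum equal to $\min\{K(\xi,\gamma_1),K(\xi,\gamma_2)\}$. By Theorem 1, this number bounds the worst exponent of every loss of index $\xi$, with equality for $\ell_\xi$.

Note that $\gamma_1<\xi_*<\gamma_2$. At $\xi=\xi_*$, the minimum is the stated value. If $\xi>\xi_*$, then $K(\xi,\gamma_1)$ is smaller. If $1+\xi<\gamma_2$, then $K(\xi,\gamma_2)=0$. In the remaining case, $\gamma_2\le1+\xi<1+\xi_*$, the number $1+\xi_*$ is the geometric mean, and
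$$K(\xi,\gamma_2)<\frac{1+\xi_*}{1+\gamma_2}=\frac{1+\gamma_1}{1+\xi_*}.\qquad\square$$

For noise between Gaussian and Cauchy, $\xi_*=\sqrt2-1$. This corresponds to $1+\sqrt2$ degrees of freedom and to the exponent $1/\sqrt2$. Convex and margin maximising losses have index 0, so they achieve at most $1/2$. For $\gamma\in[0,2]$ the Cauchy likelihood is minimax, while every loss of index 0 has worst-case error at least $1/2$.

### 5.2. Some examples

Table 1 lists some values given by Theorem 1(ii).

| Likelihood | Gaussian noise | Student noise, $\nu=2$ | Cauchy noise | Student noise, $\nu=1/2$ |
|---|---|---|---|---|
| Logistic | $1$ | $2/3$ | $1/2$ | $0$ |
| Student, $\nu=1+\sqrt2$ | $1/\sqrt2$ | $2\sqrt2/3$ | $1/\sqrt2$ | $0$ |
| Cauchy | $1/2$ | $3/4$ | $1$ | $2/3$ |

*Table 1. The exponent $\kappa$. Each zero corresponds to a worst-case error of at least $1/2$.*

Theorems 2 and 3 also separate the losses that agree on separable data. For a convex loss, the supremum over $t$ in Eq. (3) is attained at $t=cs$, and $sg(cs)$ is bounded. The criterion then says that $s\,\overline G(s)\,g(-cs)$ is bounded for some $c>0$. Thus $\mathcal E(\varepsilon)\to0$ if and only if:

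- $\overline G(s)=O(s^{-1})$, for logistic regression;
- $\overline G(s)=O(s^{-2})$, for Probit regression;
- $\overline G(s)=O(e^{-cs})$ for some $c>0$, for the exponential loss.

For the Student likelihood with $\nu$ degrees of freedom, the condition is $\overline G(s)=O(s^{-\nu/(\nu+1)})$. Sufficiency follows from the bound $\phi_u'\le Au^{1+\xi}$ on $[0,\infty)$, and necessity from Proposition 5.

### 5.3. Finite samples and neural networks

The optimal exponents are attained by stochastic gradient descent, despite non-convexity. The proof covers two-layer leaky ReLU networks, through a comparison vector used in (Brutzkus et al., 2018; Frei et al., 2021b). Let
$$f_W(\mathbf x)=\sum_{i=1}^Na_i\,\sigma(\mathbf w_i^T\mathbf x),\qquad\sigma(t)=\max(t,\lambda t),$$
with fixed $a_i=\pm N^{-1/2}$, $\lambda\in(0,1]$ and $\sigma'(0)=1$. The linear model is the case $N=\lambda=a_1=1$.

**Proposition 10.** *Let $G$ be a Student law of index $\gamma\le1+\xi$, let $\|\mathbf x\|\le1$, and let the Bayes error be at most $\varepsilon$. From a fixed $W_0$, run $W_{j+1}=W_j-n^{-1/2}\nabla_W\ell_\xi(y_jf_{W_j}(\mathbf x_j))$ on $n$ independent observations. Then*
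$$\frac1n\sum_{j<n}\mathbb E\operatorname{err}(f_{W_j})\le C\varepsilon^{K(\xi,\gamma)}+C\,\frac{1+\|W_0\|^2+\varepsilon^{-2}\|\beta_*\|^2}{\sqrt n},$$
*where $C$ depends only on $\xi$, $\gamma$ and $\lambda$.*

*Proof.* Use Proposition 3 with $\gamma_\pm=\gamma$ and $M=\max(\xi,\gamma)$. Then $k=K(\xi,\gamma)$, and $c\le1/\varepsilon$ because $Mk\le1+\gamma$. Let $V=(a_i\beta_*)_{i\le N}$, so that $\|V\|=\|\beta_*\|$. We have
$$\langle\nabla f_W,W\rangle=f_W(\mathbf x),\qquad\langle\nabla f_W,V\rangle=\bar\sigma\,\beta_*^T\mathbf x,$$
where $\bar\sigma=N^{-1}\sum_i\sigma'(\mathbf w_i^T\mathbf x)\in[\lambda,1]$.

The stochastic gradient $\Gamma_j$ has norm at most $A$. Expanding $\|W_{j+1}-cV\|^2$ and summing gives
$$\frac1n\sum_{j<n}\langle\Gamma_j,W_j-cV\rangle\le\frac{\|W_0-cV\|^2+A^2}{2\sqrt n}.$$
Given $W_j$, the $j$-th term has mean $\mathbb E[\phi_u'(t)(t-r)]$, with $t=\operatorname{sign}(\beta_*^T\mathbf x)f_{W_j}(\mathbf x)$ and $r=c\bar\sigma s$. Eq. (5) concludes. □

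### 5.4. Discussion

The exceptional index in Theorem 1(i) cannot be removed. For Student noise with $0<\gamma<1$, consider the matching loss $\ell(t)=\int_t^\infty\overline G$ of (Auer et al., 1995). It is strictly convex, so it has index 0. Since $\overline F=\overline G$, the vector $\beta_*$ is stationary, and every fit has the same scores as $\beta_*$. Hence $\kappa=1>K(0,\gamma)$. Theorem 1 shows that this advantage over logistic regression disappears at every other index.

For convex losses, our lower bounds concern the global minimiser. For non-convex losses they concern local minimisers and gradient flow, and the global minimiser can be better. Indeed, let $\ell=\ell_\xi$ with $\xi>0$, let $G$ have an index, and put $c=\varepsilon^{-\xi}$. Then $\mathbb E\ell(cs)\le4\ell(0)\varepsilon+\ell(cQ(1/4))=O(\varepsilon)$, and $\ell(-cs)\le C\log(1/(\varepsilon u))$. By Jensen's inequality, a global minimiser satisfies
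$$\ell(0)\operatorname{err}(\beta)\le L(c\beta_*)=O(\varepsilon\log(1/\varepsilon)).$$
Proposition 9 shows that gradient flow need not find it.

Finally, the lower bounds are about a loss fixed in advance. They do not apply to procedures that estimate the link, such as (Kalai and Sastry, 2009).

## 6. Conclusion

The warning in (Buet-Golfouse, 2021) is justified in a strong form. Under noise of index greater than that of the Cauchy law, every convex or margin maximising loss in our class has worst-case error at least $1/2$, however small the Bayes error.

The logistic and Student likelihoods are also enough to describe the best available trade-offs. An arbitrary loss in the class has an index, and the likelihood with that index is at least as good in exponent for every noise index but at most one. By this criterion, designing a loss reduces to choosing a number of degrees of freedom.

Our results leave out bounded and non-smooth losses, asymmetric noise and problems with several classes. We also do not know the exponent obtained when the degrees of freedom are fitted by gradient descent together with the classifier.
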